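# A local convexity proof of the limit theorem for penalized spline extremal quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshida (2019) stated the asymptotic normality and the optimal rate of convergence of the penalized spline estimator of an intermediate order conditional quantile. We derive both from one deterministic convexity lemma, applied on intervals as long as the effective bandwidth. An integration by parts reduces the stochastic remainder to a Kolmogorov–Smirnov statistic. No estimates for inverse band matrices, eigenfunction expansions or entropy bounds are needed. The printed theorem needs corrections, which we justify by counterexamples. Limit theorems for extreme order quantiles follow from the same expansion.

## 1 Introduction

High conditional quantiles have to be estimated from few observations, and their theory therefore draws on extreme value theory (de Haan and Ferreira 2006). A level $\tau\to1$ is of intermediate order if $n(1-\tau)\to\infty$, and of extreme order if $n(1-\tau)$ stays bounded. Chernozhukov (2005) and Wang et al. (2012) treated linear models, and Daouia et al. (2013) treated kernel estimators. Yoshida (2019) studied penalized splines. The central result there is Theorem 2, on the intermediate order, from which the extreme order results are extrapolated.

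Yoshida's argument combines several estimates for inverse band matrices with the convexity lemma of Pollard (1991). That lemma concerns a fixed dimension, whereas the dimension of the spline space diverges. Other available results do not fill this gap. The functional Bahadur representation of Shang and Cheng (2013) requires a smooth loss. Chao et al. (2017) treat unpenalized splines at central levels, and Huang and Su (2021) obtain global rates for penalized splines. Ghoshal and Chatterjee (2026) obtain pointwise bounds for a total variation penalty.

In this paper, we localize the convexity lemma. A spline can be erased on an interval at a cost that depends only on its size near the two ends. It follows that an error in a quadratic approximation of the criterion affects the minimizer only nearby. This one fact gives the kernel bound, the bias and the linearization of the estimator.

The comparison and iteration are borrowed from elliptic regularity theory (Widman 1971; Giaquinta and Giusti 1982). The penalized inner product is the one used by Shang and Cheng (2013), and we split the error at the population minimizer as Huang and Su (2021) do. For exponential kernel bounds for smoothing splines, see Nychka (1995).

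Read literally, Yoshida's Theorem 2 is false. Its conditions allow the bandwidth to be too small or too large, and they do not imply the smoothness used in its proof. We prove both conclusions with these points corrected (Remark 1).

Section 2 gives the conditions, Section 3 the theorems and Section 4 the counterexamples. Section 5 says what remains open. The proofs are in the Appendix.

## 2 Conditional extremal quantiles

### 2.1 Extreme value theory

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, where $X$ has a density $p_X$ on $[a,b]$ bounded away from $0$ and $\infty$. Let $q_Y(\tau|x)$ be the conditional quantile, and let $F$ be a distribution function with quantile function $q(\cdot)$. We keep Yoshida's labels and read all conditions as uniform in $x$.

**Conditions A**

- A1. $1-F$ is regularly varying with index $-1/\gamma$, where $\gamma>0$.
- A2. $t\mapsto q'(1-t)$ is regularly varying at $0$ with index $-\gamma-1$.
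- A3. $P(Y-f(x)>u\mid X=x)\sim H(x)\{1-F(u)\}$ as $u\to\infty$, where $H$ is positive and continuous and $EH(X)=1$.
- A4. $\partial_\tau q_Y(\tau|x)\sim\partial_\tau q(1-(1-\tau)/H(x))$ as $\tau\to1$.

Let $\tau\to1$ and $N=n(1-\tau)\to\infty$. Put
$$q=q(\tau),\quad y=Y/q,\quad \theta(x)=q_Y(\tau|x)/q,\quad h=H^\gamma,\quad \omega=1/(\gamma h).$$
For bounded $f$, A1 and A3 give $\theta\to h$ uniformly.

By A2, A4 and Karamata's theorem, the derivative of $t\mapsto q_Y(1-(1-\tau)t|x)/q$ tends to $-\gamma h(x)t^{-\gamma-1}$, uniformly in $x$ and $t\in[1/2,2]$. The inverse of this map is $u\mapsto P(y>u|x)/(1-\tau)$. Hence for each $\varepsilon>0$ there is $\delta\in(0,\varepsilon^2]$ such that, for large $n$, the conditional density of $y$ satisfies
$$\Big|\frac{f_y(u|x)}{(1-\tau)\omega(x)}-1\Big|\le\varepsilon\qquad\text{if }|u-\theta(x)|\le2\delta. \tag{1}$$

### 2.2 $B$-spline model

Let $S$ be the space of splines of degree $p$ with knots $a=\kappa_0<\dots<\kappa_K=b$, and let $\mathbf B(x)$ be its $B$-spline basis. We take $1\le m\le p$, so that $S$ lies in the Sobolev space $W^m$ of functions with $m$th derivative in $L^2$.

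**Conditions B**

- B1. $\sup_xE[Y^2|X=x]<\infty$.
- B2. $f,h\in W^m$.
- B3. $\max_j(\kappa_{j+1}-\kappa_j)=O(1/K)$.

We do not need Yoshida's further conditions B4 ($K$ is at most a power of $n$ with exponent below one) and B5 ($K^m(1-\tau)^\gamma\to\infty$).

Fix a bounded sequence $h_n$ in $W^m$ with $r=\|\theta-h_n\|_\infty\to0$. Call $x$ *regular* if
$$\sup_{n}\sup_{u>0}\frac1u\int_{|t-x|\le u}h_n^{(m)}(t)^2\,dt<\infty.$$
One may always take $h_n=h$ or $h_n=h+f/q$. Almost every $x$ is then regular, by Lebesgue's differentiation theorem. Yoshida's argument uses the uniform bound $\partial_x^mq_Y(\tau|x)=O(q)$. Under that bound we take $h_n=\theta$, so that **$r=0$ and every $x$ is regular**.

## 3 Penalized $B$-spline estimator for extremal quantiles

### 3.1 Estimation of intermediate order quantiles

Let $\rho_\tau(u)=u(\tau-I(u<0))$, and let $\tilde q_Y(\tau|\cdot)$ be any measurable minimizer over $s\in S$ of
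$$\sum_{i=1}^n\rho_\tau(Y_i-s(X_i))+\lambda\int_a^b(s^{(m)})^2 .$$
The effective bandwidth and the noise level are
$$w=(2\lambda q/N)^{1/(2m)},\qquad \sigma=(Nw)^{-1/2}.$$

**Conditions C**

- C2. $Kw\to\infty$. (This contains Yoshida's C1.)
- C3. $\lambda=o(N^2/q^3)$.
- C4. $w\to0$ and $Nw/\log(1/w)\to\infty$. (This condition is new.)

Define
$$G=E[\mathbf B\mathbf B^T(X)],\qquad J=\int\mathbf B^{(m)}\mathbf B^{(m)T},\qquad \Lambda=E[\omega\mathbf B\mathbf B^T(X)]+w^{2m}J,$$
and the smoother $Tu(x)=\mathbf B(x)^T\Lambda^{-1}E[\omega(X)u(X)\mathbf B(X)]$. The asymptotic bias and variance are
$$b_n=q(T\theta-\theta),\qquad v_n^2(x)=\frac{q^2}{N}\mathbf B(x)^T\Lambda^{-1}G\Lambda^{-1}\mathbf B(x).$$
Yoshida works with a spline $s_0=\mathbf B^T\mathbf b_0$ whose model bias $\|s_0-q\theta\|_\infty$ is $O(qK^{-m})$. For any such spline, the shrinkage bias is
$$b_\lambda(x)=-w^{2m}\mathbf B(x)^T\Lambda^{-1}J\mathbf b_0 .$$

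**Theorem 1.** *Assume Conditions A, B, C2 and $w\to0$. Then $v_n\asymp q\sigma$ and $b_\lambda-b_n=o(qw^m)$, uniformly in $x$. Moreover, $b_n=O(q(w^m+r))$ at regular points and in $L^2$.*

**Theorem 2.** *Assume Conditions A, B, C2 and C4.*

*(i) There is a nonrandom function $\bar b_n$, equal to $b_n+o(q(w^m+r))$ at regular points, such that for every $x\in[a,b]$,*
$$\frac{\tilde q_Y(\tau|x)-q_Y(\tau|x)-\bar b_n(x)}{v_n(x)}\xrightarrow{D}N(0,1).$$

*(ii) If $w^m+r=O(\sigma)$ and $x$ is regular, then $\bar b_n$ may be replaced by $b_n$ or by $b_\lambda$.*

*(iii) If C3 holds, $\lambda\asymp q^{-1}N^{1/(2m+1)}$ and $r=O(\sigma)$, then*
$$E\Big[\Big\{\frac{\tilde q_Y(\tau|x)}{q_Y(\tau|x)}-1\Big\}^2\Big]=O\big(N^{-2m/(2m+1)}\big),$$
*at every regular point and also after integration over $[a,b]$.*

**Remark 1.** We have corrected some normalizations in Yoshida (2019). The matrices contain the design density, $\Lambda$ has the weight $\omega$ and the factor $2\lambda$, and $b_\lambda$ has a minus sign. The order of $\lambda$ in (iii) is the one derived at the end of Yoshida's proof, which differs from the one in the printed statement.

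There are three substantive additions: C4, $r=O(\sigma)$ and $w^m=O(\sigma)$. The last is equivalent to $\lambda=O(q^{-1}N^{1/(2m+1)})$. Section 4 shows that none of the three can be omitted.

### 3.2 Estimation of extreme order quantiles

Let $\tau_j=1-([n^\eta]+j)/(n+1)$ for $j\le k$, with $0<\eta<1$. Let $\tau_I$ be of intermediate order and $\tau_E$ of extreme order. Put $N_I=n(1-\tau_I)$ and $\ell=\log\{(1-\tau_I)/(1-\tau_E)\}$, so that $\ell\to\infty$. Yoshida's estimators are
$$\hat\gamma(x)=\frac1{k-1}\sum_{j<k}\log\frac{\tilde q_Y(\tau_j|x)}{\tilde q_Y(\tau_k|x)},\qquad \hat q_Y(\tau_E|x)=e^{\ell\hat\gamma(x)}\tilde q_Y(\tau_I|x).$$
The pooled version $\hat q_Y^C$ uses $\hat\gamma^C=n^{-1}\sum_i\hat\gamma(X_i)$ instead.

Yoshida's second-order conditions A3′ and A5, with exponents $\delta$ and $\rho$, enter only through their consequence
$$q_Y(\tau|x)=c_*h(x)(1-\tau)^{-\gamma}\{1+O((1-\tau)^{\kappa})\},\qquad \kappa=\min(\gamma,\delta,-\rho), \tag{2}$$
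uniformly in $x$.

At each level, let $\psi_i=\tau-I(Y_i\le q_Y(\tau|X_i))$ and define
$$z(x)=\frac1N\mathbf B(x)^T\Lambda^{-1}\sum_i\psi_i\mathbf B(X_i),\qquad \mathcal E_\tau(x)=\frac{b_n(x)+qz(x)}{q_Y(\tau|x)} .$$
Finally, put
$$\Gamma=\frac1{k-1}\sum_{j<k}\mathcal E_{\tau_j}-\mathcal E_{\tau_k},\qquad \Xi=\ell\,\Gamma+\mathcal E_{\tau_I},\qquad \alpha=\frac m{2m+1},\qquad a_n=\ell k^{-\alpha}+N_I^{-\alpha}.$$

**Theorem 3.** *Assume Conditions A, B and (2). Suppose that C2 and $\lambda\asymp q^{-1}N^{1/(2m+1)}$ hold uniformly over the levels used, and that*
$$n^\eta\log k=o(k^\alpha),\qquad k^\alpha(k/n)^\kappa\to0,\qquad \ell k^{-\alpha}\to0,\qquad N_I=O(k).$$
*Let $x$ be regular for $h_n=h$. Then*
$$\frac{\hat\gamma(x)-\gamma-E\Gamma(x)}{\operatorname{sd}\Gamma(x)}\xrightarrow{D}N(0,1),\qquad \frac{\hat q_Y(\tau_E|x)/q_Y(\tau_E|x)-1-E\Xi(x)}{\operatorname{sd}\Xi(x)}\xrightarrow{D}N(0,1),$$
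*where $\operatorname{sd}\Gamma(x)\asymp k^{-\alpha}$ and $\operatorname{sd}\Xi(x)\asymp a_n$. Also,*
$$\hat\gamma^C=\gamma+\int E\Gamma(t)\,p_X(t)\,dt+o_P(k^{-\alpha}).$$
*Both index estimators have error $O_P(k^{-\alpha})$, and both quantile estimators have relative error $O_P(a_n)$.*

**Remark 2.** Theorem 3 does not reproduce Yoshida's Theorems 3 and 4 verbatim. Their variance formulas use a single Gaussian vector for all levels, although the scores at different levels are not perfectly correlated. We use the exact variances of $\Gamma$ and $\Xi$. Our rates hold in probability, because $\hat\gamma$ can be undefined with positive probability. The pooled index has a degenerate limit at scale $k^{-\alpha}$.

## 4 Counterexamples

Let $X$ be uniform on $[0,1]$, and let the knots be equidistant. Let $Z$ be independent of $X$, with $P(Z>u)=u^{-3}$ for $u\ge1$. Each example satisfies all of Yoshida's Conditions A–C.

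**Example 1 (small bandwidth).** Take $Y=Z$, $N=n^{1/3}$, $w=1/N$ and $K\asymp n^{2/5}$. Then $b_n=0$ and $v_n\asymp q$. Asymptotic normality would therefore keep $P(\tilde q_Y(\tau|x)<0)$ away from zero.

Optimality under constant shifts implies that at most $N$ residuals are positive. Hence the set $\{x:\tilde q_Y(\tau|x)<0\}$ has empirical measure at most $1-\tau$. It consists of $O(K)=o(\sqrt n)$ intervals, so its length tends to zero in probability. By Fubini's theorem and Fatou's lemma, normality fails at almost every $x$.

**Example 2 (rough remainder).** Take $Y=Z+I(X>1/2)Z/(1+\log Z)$, so that $f=0$ and $h=1$. Let $N=n^{1/2}$, let $K\asymp n^{1/4}$ be odd, and choose $\lambda$ as in Theorem 2(iii). Then $\theta$ jumps by $1/(1+\log q)$ at the midpoint of a knot interval. Every spline has integrated squared relative error at least $c/(K\log^2n)$, which is of larger order than $N^{-2m/(2m+1)}$.

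**Example 3 (large bandwidth).** Take $(p,m)=(2,1)$ and $Y=h(X)Z$, where $h>0$ is a polynomial of degree exactly two with $Eh(X)^3=1$. Let $w=K^{-1/2}$, $1-\tau=1/K$ and $s_0=qh$, so that $b_\lambda=b_n$. The population minimizer $\bar s=h+\bar b_n/q$ (see the Appendix) and the spline $Th$ depend only on $K$. For large $K$ and all $u\in S$,
$$E[\{1-(\bar s/h)^{-3}\}u]+w^2\!\int\bar s'u'=0=E[3(Th/h-1)u]+w^2\!\int(Th)'u'.$$
Suppose $\bar s=Th$ on the support of an interior $B$-spline $u$. Since $3(t-1)>1-t^{-3}$ for positive $t\ne1$, we get $\bar s=h$ there. Then $0=\int h'u'=-h''\int u$, a contradiction.

So $\bar s\neq Th$ on a set of length at least $1/4$, and some $x$ lies in this set for infinitely many $K$. Let $K$ run through those values so slowly that $\sigma=o(|\bar s(x)-Th(x)|)$. By Theorem 2(i), normality with centering $b_\lambda$ fails at $x$.

## 5 Conclusion

A local convexity lemma gives the asymptotic theory of the estimator with no condition on the mesh ratio and no rate of convergence in A4. Two questions remain open. First, Example 1 excludes $Nw\asymp1$, but we do not treat the range in which $Nw\to\infty$ no faster than $\log(1/w)$. This range is empty when $N$ and $w$ are powers of $n$. Second, we do not determine the limit law of the pooled index at a scale finer than $k^{-\alpha}$.

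## Appendix: Proof of theorems

Throughout, $n$ is large. The positive constants $c,C$ do not depend on $n$, $x$, $j$ or $\varepsilon$.

Divide $[a,b]$ into consecutive cells $I_j$ of equal length in $[w,2w]$, and put
$$\|g\|_j^2=\frac1w\int_{I_j}\{\omega p_Xg^2+w^{2m}(g^{(m)})^2\},\qquad \|g\|^2=\sum_j\|g\|_j^2 .$$
Let $\langle\cdot,\cdot\rangle$ be the corresponding inner product. When $I_j$ is rescaled to unit length, $\|\cdot\|_j$ is uniformly equivalent to the norm of $W^m[0,1]$. Hence
$$\sup_{I_j}|g|+\Big(w\int_{I_j}g'^2\Big)^{1/2}\le C\|g\|_j . \tag{3}$$
A *block* is a set of consecutive cells. It has at most two neighboring cells.

**Lemma 1 (erasing).** *There is $C_0\ge1$ with the following property. For every $d\in S$ and every block, some $d^*\in S$ vanishes on the block, satisfies $\|d^*\|_j\le C_0\|d\|_j$ on the neighboring cells, and equals $d$ elsewhere.*

*Proof.* By symmetry, it suffices to pass from $d$ to $0$ within one cell $I_j$. Rescale this cell to $[0,1]$. By B3 and C2, the mesh then tends to zero.

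Write $d^{(m)}=\sum c_lB_l$ in $B$-splines of degree $p-m$. By de Boor (1976), for arbitrary knots,
$$\|c_lB_l\|_{L^2}\le C\|d^{(m)}\|_{L^2(\operatorname{supp}B_l)}.$$
Delete the terms supported to the right of $1/2$. At most $p$ supports straddle $1/2$, so the remaining sum $e$ satisfies $\|e\|_{L^2[0,1]}\le C\|d\|_j$.

Fix continuous functions $u_0,\dots,u_{m-1}$, compactly supported in $(0,1)$, with $\int u_i(t)(1-t)^l\,dt=I(i=l)$ for $l<m$. Choose points $t_l\in\operatorname{supp}B_l$. The splines $\tilde u_i=\sum_lu_i(t_l)B_l$ are supported in $(0,1)$ and converge uniformly to $u_i$, so their moment matrix tends to the identity.

Integrate $e+\sum a_i\tilde u_i$ a total of $m$ times, with the initial values of $d$ at $0$. Choose the $a_i$ so that the derivatives of order less than $m$ vanish at $1$. Then $|a_i|\le C\|d\|_j$, and the resulting spline is as required. ∎

**Lemma 2 (local convexity).** *There are $c_0>0$ and $\vartheta\in(0,1)$ with the following property. Let $F_j$ be convex functions on $S$, each depending only on the restriction to $I_j$. Suppose that, for some $t_0>0$ and $0\le e_j\le c_0t_0^2$,*
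$$\big|F_j(g)-\tfrac12\|g\|_j^2\big|\le\tfrac14\|g\|_j^2+e_j\qquad\text{whenever }\|g\|_j\le t_0 .$$
*Then every minimizer $d$ of $\sum_jF_j$ satisfies $\|d\|_j^2\le C\sum_l\vartheta^{|l-j|}e_l$.*

*Proof.* Compare $d$ with the spline $d^*$ of Lemma 1. If $C_0\|d\|_l\le t_0$ on the neighbors of a block, minimality gives
$$\sum_{\rm block}\{F_l(d)-F_l(0)\}\le\sum_{\rm neighbors}\{C_0^2\|d\|_l^2+2e_l\}. \tag{4}$$

Put $t=t_0/(32C_0^3)$, and choose $c_0$ so that $e_l\le t^2/16$. If $\|d\|_l>t$, convexity along the ray through $d$ gives
$$F_l(d)-F_l(0)\ge\frac{\|d\|_l}{t}\Big(\frac{t^2}4-2e_l\Big)\ge\frac{t\|d\|_l}8 .$$
For a maximal block of such cells, (4) applies and its right side is at most $4C_0^2t^2$. Hence $\|d\|_l\le32C_0^2t=t_0/C_0$ in every cell, and so (4) holds for every block.

Fix $j$ and put $A_i=\sum_{|l-j|<i}\|d\|_l^2$. By (4),
$$A_i\le4C_0^2(A_{i+1}-A_i)+8\sum_{|l-j|\le i}e_l .$$
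Thus $A_i\le\vartheta A_{i+1}+8\sum_{|l-j|\le i}e_l$, with $\vartheta=4C_0^2/(1+4C_0^2)$. The sequence $A_i$ is bounded, so iteration from $i=1$ gives the claim. ∎

In particular, let $L_j$ be linear with $|L_j(g)|\le a_j\|g\|_j$. Taking $F_j=\frac12\|\cdot\|_j^2-L_j$ and $t_0$ large, we see that for $d\in S$,
$$\langle d,\cdot\rangle=\sum_jL_j\ \text{ on }S\quad\Longrightarrow\quad\|d\|_j^2\le C\sum_l\vartheta^{|l-j|}a_l^2 . \tag{5}$$

**Lemma 3 (counting).** *Let $U$ be a function of $(X,Y)$, and let $A$ be an event for $(X,Y)$ with $nP(A)\le M$, where $M\ge1$. For an axis-parallel rectangle $R$, count the observations in $A$ with $(X_i,U_i)\in R$. Let $\Delta(A)$ be the supremum over $R$ of the absolute deviation of this count from its mean. Then*
$$P(\Delta(A)>t)\le Ce^{-ct^2/(M+t)},\qquad E\Delta(A)^2\le CM .$$

*Proof.* Given that $l$ observations fall in $A$, we have $\Delta(A)\le|l-nP(A)|+4l\,\mathrm{KS}_l$, where $\mathrm{KS}_l$ is the bivariate Kolmogorov–Smirnov statistic for the conditional law. Bernstein's inequality bounds the probability that the first term exceeds $t/2$. Otherwise $l\le M+t$, and we use the inequality $P(\sqrt l\,\mathrm{KS}_l>u)\le Ce^{-cu^2}$, which holds for every bivariate law with universal constants (Kiefer and Wolfowitz 1958). Integrating the tail bound gives the second moment. ∎

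**Proof of Theorem 1.** The spline $\phi_x(t)=w\mathbf B(t)^T\Lambda^{-1}\mathbf B(x)$ satisfies $\langle\phi_x,g\rangle=g(x)$ on $S$. By (3) and (5), $\|\phi_x\|\le C$ and
$$|\phi_x(t)|\le Ce^{-c|t-x|/w}. \tag{6}$$

Erase the constant $1$ on both sides of the cell containing $x$. This gives $g\in S$ with $g(x)=1$ and $\|g\|\le C$, so $\phi_x(x)=\|\phi_x\|^2\ge c$. By (3), $\phi_x\ge c/2$ on an interval of length of order $w$. Therefore
$$v_n^2(x)=q^2\sigma^2w^{-1}E\phi_x(X)^2\asymp q^2\sigma^2 .$$

Next, $Tu(x)=w^{-1}\int\phi_xu\,\omega p_X$, so (6) gives $\|Tu\|_\infty\le C\|u\|_\infty$. Since $b_\lambda=Ts_0-s_0$, it follows that $b_\lambda-b_n=O(qK^{-m})=o(qw^m)$.

The operator $T$ fixes polynomials of degree less than $m$. Subtract from $h_n$ its Taylor polynomial of degree $m-1$ at $x$, and use (6) and the Cauchy–Schwarz inequality. This gives
$$|T\theta-\theta|(x)\le Cr+Cw^{m-1}\!\int e^{-c|t-x|/w}|h_n^{(m)}(t)|\,dt\le C\beta(x), \tag{7}$$
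where
$$\beta(x)^2=r^2+w^{2m-1}\int e^{-c_1|t-x|/w}h_n^{(m)}(t)^2\,dt$$
and $c_1\in(0,c]$ is chosen with $\vartheta e^{2c_1}<1$. Finally, $\beta=O(w^m+r)$ at regular points and in $L^2$. ∎

The definition of $\beta$ also gives
$$\|\beta\|_\infty\to0,\qquad\sum_l\vartheta^{|l-j|}\sup_{I_l}\beta^2\le C\beta(x)^2\quad(x\in I_j). \tag{8}$$

**Proof of Theorem 2.** The spline $\hat s=\tilde q_Y(\tau|\cdot)/q$ minimizes $\sum_jQ_j$, where
$$Q_j(s)=\sigma^2\sum_{X_i\in I_j}\rho_\tau(y_i-s(X_i))+\frac{w^{2m-1}}2\int_{I_j}(s^{(m)})^2 .$$
Let $\bar s$ minimize the coercive convex function $\sum_jEQ_j$, and put $\bar b_n=q(\bar s-\theta)$. Fix $\varepsilon\le1/16$, and take $\delta$ from (1).

*Step 1: the bias.* By (1), if $|s-\theta|\le2\delta$ on $I_j$, then
$$EQ_j(s)=\text{const}+\frac1{2w}\int_{I_j}\{\omega p_X(s-\theta)^2+w^{2m}(s^{(m)})^2\}+\bar R_j(s),$$
where $|\bar R_j(s)|\le\varepsilon w^{-1}\int_{I_j}\omega p_X(s-\theta)^2$. For other $s$, we use the display to define $\bar R_j$.

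The sum of the quadratic parts is minimized at $T\theta$. So $\bar s-T\theta$ minimizes the sum of the functions $F_j(g)=\frac12\|g\|_j^2+\bar R_j(T\theta+g)$. Each $F_j$ is convex, because it differs from $EQ_j(T\theta+g)$ by an affine function. By (3), (7) and (8), Lemma 2 applies with $t_0=c\delta$ and $e_j=C\varepsilon\sup_{I_j}\beta^2$. It gives
$$|\bar s-T\theta|\le C\sqrt\varepsilon\,\beta . \tag{9}$$
Since $\varepsilon$ is arbitrary, this proves the claim about $\bar b_n$. It also gives $\|\bar s-\theta\|_\infty\le\delta$.

*Step 2: the noise in one cell.* Let $U_i=y_i-\bar s(X_i)$ and $\chi_i(u)=I(U_i\le u)-I(y_i\le\theta(X_i))$. As in Knight (1998),
$$\rho_\tau(U_i-t)-\rho_\tau(U_i)=-\psi_it+\int_0^t\chi_i(u)\,du .$$
Let $x_j$ be the right end of $I_j$. For $X_i\in I_j$ and $g\in S$, the chain rule gives
$$\int_0^{g(X_i)}\chi_i=\int_0^{g(x_j)}\chi_i-\int_{I_j}I(X_i\le t)\,\chi_i(g(t))\,g'(t)\,dt . \tag{10}$$
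Multiply by $\sigma^2I(X_i\in I_j)$, sum over $i$ and subtract the mean. If $\sup_{I_j}|g|\le\delta$, then by (3) the result is at most $C\zeta_j\|g\|_j$ in absolute value, where
$$\zeta_j=\sigma^2\sup_{t,\,|u|\le\delta}\Big|\sum_i(1-E)\big[I(X_i\in I_j,X_i\le t)\chi_i(u)\big]\Big|$$
and $1-E$ denotes centering. Similarly, $L_j(g)=\sigma^2\sum_{X_i\in I_j}\psi_ig(X_i)$ has mean zero and satisfies $|L_j(g)|\le C\xi_j\|g\|_j$. Here $\xi_j$ is defined as $\zeta_j$, with $\psi_i$ in place of $\chi_i(u)$.

For $|u|\le\delta$, we have $\chi(u)=I(A_+,U\le u)-I(A_-,U>u)$, where
$$A_+=\{0<y-\theta(X)\le2\delta\},\qquad A_-=\{-2\delta\le y-\theta(X)\le0\}.$$
By (1), Lemma 3 applies to $A_\pm\cap\{X\in I_j\}$ with $M=C\delta Nw$. Likewise $\psi=I(y>\theta(X))-(1-\tau)$, and Lemma 3 applies to these two terms with $M=CNw$ and $M=Cnw$. Hence, for $0<u\le1$,
$$E\zeta_j^2\le C\delta\sigma^2,\qquad E\xi_j^2\le C\sigma^2,\qquad P(\xi_j+\zeta_j>u)\le Ce^{-cu^2Nw}. \tag{11}$$

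*Step 3: linearization.* Let $D_j$ be the derivative of $EQ_j$ at $\bar s$, so that $\sum_jD_j=0$ on $S$. Define $R_j$ by
$$Q_j(\bar s+g)=Q_j(\bar s)+D_j(g)-L_j(g)+\tfrac12\|g\|_j^2+R_j(g).$$
If $\sup_{I_j}|g|\le\delta$, then (1) and Step 2 give
$$|R_j(g)|\le\varepsilon\|g\|_j^2+C\zeta_j\|g\|_j\le2\varepsilon\|g\|_j^2+C\zeta_j^2/\varepsilon .$$

The spline $z=\sigma^2\sum_i\psi_i\phi_{X_i}$ satisfies $\langle z,\cdot\rangle=\sum_jL_j$. By (5), $\|z\|_j^2\le C\sum_l\vartheta^{|l-j|}\xi_l^2$. As in Step 1, $d=\hat s-\bar s-z$ minimizes the sum of the convex functions $F_j(g)=\frac12\|g\|_j^2+R_j(z+g)$.

Let $\Omega=\{\max_j(\xi_j+\zeta_j)\le u_\varepsilon\}$, where $u_\varepsilon>0$ is a sufficiently small constant. On $\Omega$, Lemma 2 applies with $t_0=c\delta$ and $e_j=4\varepsilon\|z\|_j^2+C\zeta_j^2/\varepsilon$. Using (11), $\delta\le\varepsilon^2$ and C4, we obtain
$$E\big[I_\Omega\sup_{I_j}d^2\big]\le C\varepsilon\sigma^2,\qquad P(\Omega^c)\le Cw^{-1}e^{-cu_\varepsilon^2Nw}\to0. \tag{12}$$

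Since $\varepsilon$ is arbitrary, $d(x)=o_P(\sigma)$. The variable $z(x)$ is a sum of independent centered terms bounded by $C\sigma^2$, and its variance is $\tau v_n^2(x)/q^2\asymp\sigma^2$. Lindeberg's theorem proves (i). Part (ii) follows from (i) and Theorem 1.

*Step 4: the mean square.* Under the assumptions of (iii), $w^m\asymp\sigma\asymp N^{-m/(2m+1)}$. By (7), (9) and (12),
$$E[I_\Omega(\hat s-\theta)^2(x)]\le C\{\sigma^2+\beta(x)^2\}.$$
Since $\theta\asymp1$, it remains to prove $E[I_{\Omega^c}\|g\|_\infty^2]=O(\sigma^2)$ for $g=\hat s-1$.

Put $M=N^{-1}\sum_i\rho_\tau(y_i-1)$. Compare $\hat s$ with the constant $1$, and use $\rho_\tau(u)\ge(1-\tau)|u|$. This gives
$$\frac1n\sum_i|g(X_i)|\le2M,\qquad\int(g^{(m)})^2\le CMN .$$

Form $n'=[n/m]$ disjoint groups of $m$ observations. Let $V_l$ be the $(m-1)$th power of the smallest spacing of the $X_i$ in group $l$, with $V_l=1$ if $m=1$. Lagrange interpolation and Rolle's theorem give
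$$V_l\|g\|_\infty\le C\sum_{i\in\text{group }l}|g(X_i)|+CV_l\|g^{(m)}\|_{L^2}.$$
Averaging over the groups yields $\|g\|_\infty\le C(M+N)/\bar V$. We have $P(V_l<t)\le Ct^{1/m}$, and $\bar V<t$ forces half of the $V_l$ below $2t$. So $P(\bar V<t)\le(Ct)^{n'/(2m)}$, and $E\bar V^{-4}\le C$.

Condition B1 implies $\gamma\le1/2$. For every $\nu>0$, Karamata's theorem gives
$$E[(y-1)_+|X]\le C(1-\tau),\qquad E[(y-1)_+^2|X]\le C(1-\tau)q^\nu .$$
When $\gamma=1/2$, the second bound follows instead from B1 and $1-\tau=q^{-2+o(1)}$. Also $\rho_\tau(u)\le u_++(1-\tau)|u|$, and C3 gives $q\le N$. Thus, given the design, $M$ has mean at most $C$ and variance at most $CN^{\nu-1}$. For $\nu<1/(2m+1)$, we conclude that
$$E[I_{\Omega^c}\|g\|_\infty^2]\le CN^{\nu-1}+CN^2P(\Omega^c)^{1/2}=o(\sigma^2).\qquad∎$$

**Proof of Theorem 3.** The preceding bounds hold along every sequence of admissible levels, and hence uniformly over the levels used. By (2), $r=o(k^{-\alpha})$. Since $n(1-\tau_j)\ge cn^\eta$, (12) shows that all the events $\Omega$ hold together with probability tending to one.

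On $\Omega$, $|\hat s/\theta-1|\le1/2$ if $u_\varepsilon$ is small. Expanding the logarithm and using (7)–(9) and (12), we get
$$E\Big[I_\Omega\sup_{I_j}|\log(\hat s/\theta)-\mathcal E_\tau|\Big]\le C\sqrt\varepsilon\,\{\sigma+\beta(t)\}\qquad(t\in I_j). \tag{13}$$
By (2) and Stirling's formula, uniformly in $x$,
$$\frac1{k-1}\sum_{j<k}\log\frac{q_Y(\tau_j|x)}{q_Y(\tau_k|x)}=\gamma+O\Big(\frac{n^\eta\log k}k+\Big(\frac kn\Big)^\kappa\Big)=\gamma+o(k^{-\alpha}).$$
Similarly, $\log\{q_Y(\tau_E|x)/q_Y(\tau_I|x)\}=\gamma\ell+o(k^{-\alpha})$. Averaging (13) over the levels therefore gives
$$\hat\gamma(x)-\gamma=\Gamma(x)+o_P(k^{-\alpha}),\qquad\log\frac{\hat q_Y(\tau_E|x)}{q_Y(\tau_E|x)}=\Xi(x)+o_P(a_n).$$

By Theorem 1 and Minkowski's inequality, $\Gamma(x)$ and $\Xi(x)$ have $L^2$ norms $O(k^{-\alpha})$ and $O(a_n)$. After centering, they are sums of independent terms bounded by $Ck^{-2\alpha}$ and $o(a_n)$. So Lindeberg's theorem applies once the variances are bounded below.

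Let $X_i$ lie in the interval, of length of order $k^{2\alpha-1}$, on which the kernel $\phi_x$ at level $\tau_k$ is bounded below. Take $k'=[(1-c')k]$ with a small constant $c'$. Compare the events
$$Y_i\le q_Y(\tau_k|X_i)\qquad\text{and}\qquad q_Y(\tau_k|X_i)<Y_i\le q_Y(\tau_{k'}|X_i).$$
Their conditional probabilities are at least $1/2$ and $ck/n$. Between them, the sign at level $\tau_k$ changes, as do at most $c'k+1$ other signs, each carrying weight $1/(k-1)$. The $i$th term of $\Gamma(x)$ therefore changes by at least $ck^{-2\alpha}$. Hence
$$\operatorname{Var}\Gamma(x)\ge cn\cdot k^{2\alpha-1}\cdot(k/n)\cdot k^{-4\alpha}=ck^{-2\alpha}.$$

The term at level $\tau_I$ changes only if $N_I\ge k/2$, and then by $O(k^{-2\alpha})$. Since $\ell\to\infty$, the same argument gives $\operatorname{sd}\Xi(x)\ge c\ell k^{-\alpha}$. The triangle inequality gives $\operatorname{sd}\Xi(x)\ge cN_I^{-\alpha}-C\ell k^{-\alpha}$. Together these yield $\operatorname{sd}\Xi(x)\asymp a_n$. As $a_n\to0$, exponentiation completes the proof of the two limit laws.

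For the pooled index, every cell at every level contains at most $Cnw$ design points, with probability tending to one. Summing (13) over the cells then gives
$$\hat\gamma^C-\gamma=\frac1n\sum_i\Gamma(X_i)+o_P(k^{-\alpha}).$$
Conditioning on the design and using (6), we find that $n^{-1}\sum_iz(X_i)/\theta(X_i)$ has second moment at most $C\sigma^4Nw^2=C/N$. The noise thus contributes $O_P(k^{-1/2})$. By Chebyshev's inequality, the bias contributes $\int E\Gamma(t)p_X(t)\,dt+o_P(k^{-\alpha})$, and this integral is $O(k^{-\alpha})$ by Theorem 1. The rate for $\hat q_Y^C$ follows as for $\hat q_Y$. ∎
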